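# Natural Gradient VI: Which Non-Conjugate Models Are Relatively Smooth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient variational inference (NGVI) is mirror descent in the Kullback–Leibler geometry, and much of its theory rests on relative smoothness of the variational loss. This property holds globally for conjugate models. For non-conjugate models it has been established only on restricted parameter sets. We determine the likelihoods for which it holds globally, for mean-field, block-diagonal and full-covariance Gaussian families. First, it holds exactly when the log-likelihood is a conjugate quadratic plus a function whose averages over adjacent segments differ by a bounded amount. For full covariances, this bound equals the optimal smoothness constant up to universal factors, in every dimension. Second, a curvature bound on either side forces one on the other. In particular, a convex full-covariance variational loss is automatically 19/3-relatively smooth. Third, for Lipschitz or sublinear log-likelihoods, the same condition is necessary and sufficient for one step size to work for every prior and every initialization. Student-t regression and all bounded losses satisfy the condition, and for them we prove convergence to stationarity without projecting the iterates. Logistic and Poisson regression do not satisfy it.

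## 1 Introduction

Variational inference approximates a posterior by minimizing the negative evidence lower bound (ELBO) over a tractable family. For an exponential family, a natural gradient step is a mirror descent step in the expectation parameters, with the KL divergence as Bregman divergence [RM15, KhL17]. The regularity condition that matches this algorithm is *relative smoothness* [BBT17, LFN18].

Wu and Gardner [WG24] analyze conjugate models, whose negative ELBO is 1-smooth and 1-strongly convex in this geometry. Sun, Fatkhullin and He [SFH25] treat non-conjugate models with mean-field Gaussians. They prove relative smoothness on a box of means and variances, with a constant polynomial in the dimension and the size of the box, and they project the iterates onto that box. They also observe that a step size can be stable from one initialization and unstable from another, and they leave global relative smoothness open.

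Both phenomena depend on the model, which suggests a classification problem.

> *Which likelihoods make the variational loss globally relatively smooth? Are they the ones for which NGVI has a step size that always works?*

The answer involves an elementary quantity that contains neither Gaussians nor derivatives:

$$
\|g\|_Z=\sup_{z,u}\Big|\int_0^1\big(g(z+tu)-g(z-tu)\big)\,dt\Big|. \tag{1}
$$

Here $u$ ranges over all vectors for the full-covariance family, and over multiples of coordinate vectors for the mean-field family. Let $Z(f)$ be the distance, in this seminorm, from the negative log-likelihood $f$ to the conjugate ones.

**Contributions.**

- **Characterization of Relative Smoothness.** The loss is globally relatively smooth if and only if $Z(f)<\infty$. For full covariances, the best upper and lower curvature constants of the likelihood term both lie in $[Z(f)/6,\ 2.2\,Z(f)]$. For the mean-field family the upper bound gains a factor $\sqrt d$, which is sharp.
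- **Characterization of Safe Step Sizes.** Call a step size *safe* if, for every Gaussian prior and initialization, the step keeps the covariance positive definite and does not increase the loss. For Lipschitz or sublinear $f$, a safe step size exists if and only if $Z(f)<\infty$. For full covariances the largest one is of order $1/(1+Z(f))$.
- **Convergence on the Whole Parameter Space.** When $Z(f)<\infty$, we prove convergence of stochastic NGVI to stationarity, up to the gradient noise level. No compact domain, log-concavity or differentiability of $f$ is needed.

As a by-product, we replace the constant of [SFH25, Theorem 3.2] by one of optimal order.

### 1.1 Related Work

The closest work is [SFH25]. Besides the results above, it computes the mean-field Hessian of the loss. In dimension one it rewrites each curvature bound as three inequalities between Gaussian averages of $f'''$ and $f''''$, to be checked at every mean and variance. Our necessity proof starts by reading one of these as a differential inequality in the mean.

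Guilmeau, Hendrikx and Forbes [GHF26] obtain rates for general exponential families under relative strong convexity. They verify it under a condition that makes the likelihood term affine in the expectation parameter, which for our families is the case $Z(f)=0$. Kumar et al. [KMKL25] and Lai and Chen [LC26] prove convergence of related Gaussian natural gradient schemes for smooth, strongly log-concave targets. Our condition neither implies nor follows from that assumption. Lin, Schmidt and Khan [LSK20] modify the update to preserve positive definiteness, whereas we ask when the unmodified update preserves it.

On the real line, $\|g\|_Z<\infty$ says that a primitive of $g$ belongs to Zygmund's class [Zyg45]. Descriptions of this class through the heat semigroup are classical [Tai64], and Lemma 3.1 is such a description with explicit constants. Logarithms of polynomials are standard examples in the related space BMO [Ste93], and restriction to lines is a known route to dimension-free estimates for them [NSV03]. We also use the standard blow-up argument for Riccati inequalities and the Euclidean case of the Li–Yau inequality [LY86]. Bessel's inequality was used for Euclidean smoothness of the ELBO in [Dom20].

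## 2 Background

**Notation.** Throughout, $X\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,I_d)$ are independent. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $|u|_\Sigma=(u^\top\Sigma^{-1}u)^{1/2}$. The directional derivative $\partial_u$ and the operator $\Delta_S=\sum_{ij}S_{ij}\partial_i\partial_j$ act on the mean.

### 2.1 Block-Diagonal Gaussian Families

Partition the $d$ coordinates into $k$ blocks, and let $[M]$ be the block-diagonal part of a matrix $M$. The family $\mathcal Q$ consists of all $q=\mathcal N(\mu,\Sigma)$ with $\Sigma=[\Sigma]\succ0$. Thus $k=1$ is the full-covariance family and $k=d$ is the mean-field family.

A vector is *admissible* if it is supported in one block. A *conjugate quadratic* is a polynomial of degree at most two with block-diagonal Hessian.

The expectation parameter $\omega=(\mu,\Sigma+[\mu\mu^\top])$ ranges over an open convex set $\Omega$. The mirror map is $A^*(\omega)=-\frac12\log\det\Sigma+\text{const}$, and its Bregman divergence is $D_{A^*}(\omega',\omega)=\mathrm{KL}(q'\|q)$.

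Let $f(z)=-\log p(\mathcal D\mid z)$. For a prior $p=\mathcal N(\mu_p,P_p^{-1})\in\mathcal Q$, the negative ELBO is

$$
\ell=F+\mathrm{KL}(q\|p),\qquad F(\mu,\Sigma)=\mathbb E f(\mu+\Sigma^{1/2}Y).
$$

We write $G$ for the Gaussian average of a function $g$ in the same way.

**Standing assumption.** The function $f$ is continuous, and $|f(z)|\le C_\varepsilon e^{\varepsilon\|z\|^2}$ for every $\varepsilon>0$.

Then $F$ is smooth for $\Sigma\succ0$, and its derivatives in $\mu$ obey the same growth condition. This justifies differentiation under the integral and Gaussian integration by parts below. In particular, Price's identity holds [OA09]:

$$
\tfrac{d}{dt}F(\mu,\Sigma+tS)=\tfrac12\Delta_SF(\mu,\Sigma+tS). \tag{2}
$$

### 2.2 NGVI as Mirror Descent

Write $P=\Sigma^{-1}$. The step $\nabla A^*(\omega_+)=\nabla A^*(\omega)-\gamma\nabla_\omega\ell(\omega)$ with $\gamma\in(0,1]$ reads

$$
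P_+=(1-\gamma)P+\gamma\big(P_p+[\nabla_\mu^2F]\big),\qquad
P_+(\mu_+-\mu)=-\gamma\big(\nabla_\mu F+P_p(\mu-\mu_p)\big). \tag{3}
$$

It defines a distribution $q_+\in\mathcal Q$ when $P_+\succ0$.

Let $L_+(f),L_-(f)\in[0,\infty]$ be the smallest constants such that

$$
-L_-\nabla^2A^*(\omega)\preceq\nabla_\omega^2F(\omega)\preceq L_+\nabla^2A^*(\omega)\qquad\text{for all }\omega\in\Omega.
$$

The KL term has Hessian $\nabla^2A^*$. Hence $\ell$ is $(1-L_-)$-$(1+L_+)$ relatively smooth in the sense of [SFH25], and it is convex exactly when $L_-\le1$.

An invertible block-diagonal affine change of $z$ acts affinely on $\omega$, shifts $A^*$ by a constant, and commutes with (3). It also preserves admissible vectors and conjugate quadratics. We can therefore *whiten* any given $q$ to $\mathcal N(0,I)$.

## 3 Landscape Properties on the Whole Parameter Space

Proofs for this section are in Appendix A.

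### 3.1 Characterization of Relative Smoothness

Define $\|g\|_Z$ by (1), with $u$ ranging over admissible vectors. Its Gaussian counterpart is

$$
\|g\|_B=\sup_{z,\ u\text{ admissible}}\big|\mathbb E[X\,g(z+Xu)]\big|.
$$

Set $Z(f)=\inf_Q\|f-Q\|_Z$ and $B(f)=\inf_Q\|f-Q\|_B$, where $Q$ ranges over conjugate quadratics. Every nonconstant quadratic has infinite seminorms. So, up to an additive constant, at most one $Q$ gives a finite value. We call it the *conjugate part* of $f$.

**Lemma 3.1.** We have $\frac14\|g\|_Z\le\|g\|_B\le0.57\,\|g\|_Z$.

Every straight line through $\omega$ has the form $\mu_t=\mu+tu$, $\Sigma_t=\Sigma+tS-t^2[uu^\top]$, with $u\in\mathbb R^d$ and $S=[S]$ symmetric. By (2), the second derivatives along this line at $t=0$ are

$$
\begin{aligned}
\mathcal H(u,S):=\tfrac{d^2}{dt^2}F&=\Delta_{uu^\top-[uu^\top]}F+\partial_u\Delta_SF+\tfrac14\Delta_S^2F,\\
\tfrac{d^2}{dt^2}A^*&=|u|_\Sigma^2+\tfrac12\operatorname{tr}\big((\Sigma^{-1}S)^2\big).
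\end{aligned} \tag{4}
$$

**Theorem 3.2 (Characterization).** For every $f$, every dimension, every partition and either sign,

$$
\frac{1}{\sqrt2}\,B(f)\le L_\pm(f)\le\frac{8\sqrt{2k}}{3}\,B(f).
$$

Consequently,

$$
\tfrac16Z(f)\le L_\pm(f)\le2.2\sqrt k\,Z(f),\qquad L_\mp(f)\le\tfrac{16}{3}\sqrt k\,L_\pm(f).
$$

*Proof sketch.* For the upper bound, the condition on lines makes a partial Gaussian smoothing of $f-Q$ Lipschitz. Bessel's inequality then controls every tensor in (4). For the lower bound, a one-sided curvature bound gives a Riccati inequality for the third derivative of $F$ along each admissible line. A solution that exists on the whole line must be bounded. Running the heat equation to infinite variance then produces $Q$ and bounds $\|f-Q\|_B$.

**Corollary 3.3 (Convexity Forces Smoothness).** Let $k=1$. If $\ell$ is convex on $\Omega$, then $B(f)\le\sqrt2$ and $\nabla^2\ell\preceq\frac{19}{3}\nabla^2A^*$. Conversely, $\ell$ is convex whenever $B(f)\le\frac14$.

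Thus convex non-conjugate losses exist, and all of them lie within a universal distance of the conjugate models.

For $k>1$, the dependence on $k$ comes entirely from interactions between blocks. Define

$$
C_\pm(f)=\sup_{q\in\mathcal Q,\ u\neq0}\ \pm\frac{u^\top\big(\nabla_\mu^2F-[\nabla_\mu^2F]\big)u}{|u|_\Sigma^2}.
$$

**Proposition 3.4 (Several Blocks).** For every partition,

$$
\max\{B(f)/\sqrt2,\ C_\pm(f)\}\le L_\pm(f)\le4B(f)+2C_\pm(f).
$$

For every $k\ge2$ there is a smooth bounded $f$ with $Z(f)\le2$ and $L_-(f)=L_+(-f)\ge\sqrt k/32$.

### 3.2 Examples

**Example 1 (Bounded losses).** Clearly $Z(f)\le\sup f-\inf f$. Consider a classifier with any continuous predictor, such as a ReLU network, and suppose that label noise keeps each of $n$ likelihood factors in $[\varepsilon,1]$. Then $Z(f)\le n\log(1/\varepsilon)$, whatever the architecture and the inputs.

Unbounded examples come from the following exact formula.

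**Proposition 3.5.** Let $\Pi$ be a positive polynomial, and let $N$ be the largest degree of its restriction to a line with admissible direction. Then $\|\log\Pi\|_Z=2\log(1+\sqrt2)\,N$.

**Example 2 (Student-t regression).** Let

$$
f(z)=\frac{\nu+1}{2}\sum_{i=1}^n\log\Big(1+\frac{(y_i-x_i^\top z)^2}{\nu s^2}\Big),\qquad x_i\ne0.
$$

For $k=1$ we obtain $Z(f)=2\log(1+\sqrt2)(\nu+1)n$. So $L_\pm=\Theta((\nu+1)n)$ for every dataset, noise scale and dimension. Replacing $x_i^\top z$ by predictors of degree $m$ multiplies $Z(f)$ by $m$. This covers robust phase retrieval and robust matrix and tensor factorization.

**Example 3 (Logistic and Poisson regression).** Suppose $B(f)<\infty$. Let $h$ be the restriction of $f$ to a coordinate line, and put $h_\sigma(x)=\mathbb Eh(x+\sigma X)$. Then $h_\sigma'$ is uniformly within $B(f)/\sigma$ of one fixed affine function, for all $\sigma>0$.

Choose a coordinate whose feature is not identically zero. In Poisson regression, $h_\sigma'$ grows exponentially. In logistic regression, $h_\sigma'$ has distinct finite limits at $\pm\infty$, and these do not depend on $\sigma$. Both contradict the previous paragraph. Hence $L_+=L_-=\infty$ for both models and every partition.

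### 3.3 Relative Smoothness at Bounded Variance

For Lipschitz losses, large variances are the only obstruction.

**Proposition 3.6.** If $f$ is Lipschitz, then at every $\omega$ with $\Sigma\preceq DI$,

$$
\pm\nabla_\omega^2F\preceq\sqrt{2D}\,\mathrm{Lip}(f)\,\nabla^2A^*.
$$

For the mean-field family with $d\ge2$, this constant is optimal up to the factor $\sqrt\pi\,d/(d-1)$.

**Comparison to the earlier bound.** Suppose $|\partial_if|\le L_1$ and $|\partial_i\partial_jf|\le L_2$. On the mean-field box $|\mu_i|\le U$, $D^{-1}\le\Sigma_{ii}\le D$, [SFH25, Theorem 3.2] proves this matrix inequality with constant $O\big(dD^2(U+D)(L_1+L_2U)\big)$. Proposition 3.6 gives $\sqrt{2dD}\,L_1$, with no dependence on $L_2$, on $U$ or on a lower variance bound. The box is not convex in $\omega$. The two-point form of the inequality follows by applying the proposition on its convex hull, where variances are at most $D+U^2$.

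## 4 Step Sizes and Convergence of NGVI

Proofs for this section are in Appendix B.

### 4.1 Safe Step Sizes

Relative smoothness is normally only a sufficient condition for descent. For losses that are Lipschitz or sublinear, we show that it is also necessary.

**Definition 4.1.** A step size $\gamma\in(0,1]$ is *feasible* for $f$ if $P_+\succ0$ in (3) for all $p,q\in\mathcal Q$. It is *safe* if, in addition, $\ell(q_+)\le\ell(q)$ for all $p,q\in\mathcal Q$. Let $\gamma^*(f)$ be the supremum of the safe step sizes, or $0$ if there are none.

**Theorem 4.2 (Safe Step Sizes).** Suppose that $f$ is Lipschitz, or that $f(z)=o(\|z\|)$ as $\|z\|\to\infty$. Then

$$
\frac{1}{1+4\sqrt k\,B(f)}\le\gamma^*(f)\le\frac{1}{1+B(f)/14}.
$$

If $f(z)=o(\|z\|)$, the upper bound holds for every feasible step size.

*Proof sketch.* Feasibility bounds the smoothed second derivative of $f$ from below at every scale. Safety forces $f$ to look linear at large scales, because otherwise a step from a wide Gaussian overshoots. The Li–Yau inequality carries this information back to all smaller scales.

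For full covariances, Student-t regression therefore has $\gamma^*=\Theta(1/((\nu+1)n))$ on every dataset. More generally, for sublinear losses and $k=1$, preserving positive definiteness and guaranteeing descent require the same step size up to a universal factor.

Logistic regression has no safe step size. Neither does Poisson regression, by the remark in Appendix B.1. For these models, a step size that guarantees descent must depend on the prior or on the current iterate.

### 4.2 Convergence without a Compact Domain

Suppose that $B(f)<\infty$ and that $pe^{-Q}$ is integrable, where $Q$ is the conjugate part. Absorbing $Q$ into the prior changes $\ell$ by a constant, so in this subsection we assume $\|f\|_B<\infty$. In Examples 1 and 2, $Q=0$ already.

A gradient $\zeta$ with respect to $\omega$ corresponds to a conjugate quadratic $r$ through $\langle\zeta,\omega'-\omega\rangle=\mathbb E_{q'}r-\mathbb E_qr$. Its Fisher norm is $\|\zeta\|_q=(\operatorname{Var}_qr)^{1/2}$. Fix $K\ge\sqrt k\,\|f\|_B$. We show in Appendix A.2 that

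$$
\|\nabla_\omega F\|_q\le\sqrt2K,\qquad \pm\nabla_\mu^2F\preceq2K\,\Sigma^{-1}\qquad\text{for all }q\in\mathcal Q. \tag{5}
$$

An estimate of $\nabla_\omega F$ can thus be clipped to the Fisher ball of radius $\sqrt2K$ without increasing its error. We run the mirror step with this clipped estimate and the exact gradient of the KL term.

As in [FH24, SFH25], we measure stationarity by the Bregman forward-backward envelope

$$
\mathcal E_{1/\gamma}(\omega)=-\frac2\gamma\min_{\omega'\in\Omega}\Big\{\langle\nabla\ell(\omega),\omega'-\omega\rangle+\frac1\gamma\mathrm{KL}(q'\|q)\Big\}=\frac{2}{\gamma^2}\mathrm{KL}(q\|q_+).
$$

**Theorem 4.3 (Convergence).** Let $\gamma=1/(2+8K)$ and $\lambda_0=\ell(\omega_0)-\inf\ell$, with $\omega_0\in\Omega$ arbitrary. Suppose that

$$
\mathbb E\big[\|\hat\nabla F(\omega_t)-\nabla_\omega F(\omega_t)\|_{q_t}^2\,\big|\,\omega_t\big]\le V^2 .
$$

Then all iterates lie in $\Omega$, and

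$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E_{1/\gamma}(\omega_t)\le\frac{(4+16K)\lambda_0}{T}+10V^2.
$$

The bound has the mini-batch form of [GLZ16]. If $f=\sum_{i=1}^nf_i$, take $K=\sqrt k\,n\max_i\|f_i\|_B$. Sampling $m$ terms uniformly, with exact Gaussian averages, then gives $V^2\le2K^2/m$. If $f$ is bounded, the score-function estimator with $m$ samples gives $V^2\le\|f\|_\infty^2\dim(\Omega)/m$ and uses only values of $f$.

**Corollary 4.4 (A Universal Step Size for Convex Losses).** Let $k=1$ and suppose that $\ell$ is convex on $\Omega$. Then the exact iteration (3) with $\gamma=3/19$ is well defined from every initialization, and

$$
\ell(q_T)-\ell(q')\le\frac{19\,\mathrm{KL}(q'\|q_0)}{3T}\qquad\text{for all }q'\in\mathcal Q .
$$

## 5 Limitations and Future Work

Our results concern Gaussian families, and the numerical constants are not optimized. Theorem 4.2 needs some growth condition, since $f(z)=-\|z\|^2$ has $B(f)=0$ but no feasible step size. We do not classify safe step sizes for general superlinear losses. Safety is also a worst-case notion, and a particular run may tolerate much larger steps. Finally, outside the convex case we prove only stationarity, and we do not address the global Polyak–Łojasiewicz question of [SFH25].

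## References

[BBT17] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

[Dom20] J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.

[FH24] I. Fatkhullin, N. He. Taming nonconvex stochastic mirror descent with general Bregman divergence. *AISTATS*, 2024.

[GHF26] T. Guilmeau, H. Hendrikx, F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. *AISTATS*, 2026. arXiv:2604.00683.

[GLZ16] S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.

[KhL17] M. E. Khan, W. Lin. Conjugate-computation variational inference. *AISTATS*, 2017.

[KMKL25] N. Kumar, T. Möllenhoff, M. E. Khan, A. Lucchi. Optimization guarantees for square-root natural-gradient variational inference. *TMLR*, 2025.

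[LC26] Z. Lai, Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

[LFN18] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

[LSK20] W. Lin, M. Schmidt, M. E. Khan. Handling the positive-definite constraint in the Bayesian learning rule. *ICML*, 2020.

[LY86] P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.

[NSV03] F. Nazarov, M. Sodin, A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.*, 2003.

[OA09] M. Opper, C. Archambeau. The variational Gaussian approximation revisited. *Neural Comput.*, 2009.

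[RM15] G. Raskutti, S. Mukherjee. The information geometry of mirror descent. *IEEE Trans. Inf. Theory*, 2015.

[SFH25] F. Sun, I. Fatkhullin, N. He. Natural gradient VI: Guarantees for non-conjugate models. *NeurIPS*, 2025. arXiv:2510.19163.

[Ste93] E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

[Tai64] M. Taibleson. On the theory of Lipschitz spaces of distributions on Euclidean n-space, I. *J. Math. Mech.*, 1964.

[WG24] K. Wu, J. Gardner. Understanding stochastic natural gradient variational inference. *ICML*, 2024.

[Zyg45] A. Zygmund. Smooth functions. *Duke Math. J.*, 1945.

## Appendix A: Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

Fix $z$ and an admissible $u$, and let $h(t)=g(z+tu)$.

Put $I(t)=\int_0^t(h(s)-h(-s))\,ds$, so that $|I(t)|\le t\|g\|_Z$. With $\varphi$ the standard normal density, integration by parts gives

$$
|\mathbb E[Xh(X)]|=\Big|\int_0^\infty(t^2-1)\varphi(t)I(t)\,dt\Big|\le\|g\|_Z\int_0^\infty t\,|t^2-1|\,\varphi(t)\,dt .
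$$

The last integral equals $4\varphi(1)-\varphi(0)<0.57$.

Conversely, let $h_\sigma(x)=\mathbb Eh(x+\sigma X)$. Then $|h_\sigma'|\le\|g\|_B/\sigma$ and $\partial_\sigma h_\sigma=\sigma h_\sigma''$. The function $\Lambda(\sigma)=\int_0^1(h_\sigma(t)-h_\sigma(-t))\,dt$ satisfies $|\Lambda(\frac12)|\le2\|g\|_B$ and

$$
|\Lambda'(\sigma)|=\sigma\,|h_\sigma'(1)-2h_\sigma'(0)+h_\sigma'(-1)|\le4\|g\|_B .
$$

Hence $|\Lambda(0)|\le4\|g\|_B$. ∎

### A.2 Proof of Theorem 3.2: Upper Bound

The average of a conjugate quadratic is affine in $\omega$. We may therefore assume $\|f\|_B=B(f)=:B<\infty$. Whiten $q$ to $\mathcal N(0,I)$ and put $T_j=\nabla_\mu^jF(0,I)$.

Fix $\tau\in(0,1)$ and let $\phi=F(\cdot,(1-\tau)I)$. For an admissible unit vector $v$,

$$
\partial_v\phi(\mu)=(1-\tau)^{-1/2}\,\mathbb E\big[\langle Y,v\rangle f(\mu+\sqrt{1-\tau}\,Y)\big].
$$

Conditioning on the component of $Y$ orthogonal to $v$ gives $|\partial_v\phi|\le B/\sqrt{1-\tau}$. So each block of $\nabla\phi$ has norm at most $B/\sqrt{1-\tau}$.

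Bessel's inequality for Hermite polynomials states that $\sum_j\|\mathbb E\nabla^j\psi(Y)\|_F^2/j!\le\mathbb E\psi(Y)^2$. Apply it to $\psi(y)=(\partial_i\phi)(\sqrt\tau y)$ and sum over $i$:

$$
\Theta_\tau:=\sum_{j\ge0}\frac{\tau^j}{j!}\|T_{j+1}\|_F^2\le\sup_\mu\|\nabla\phi(\mu)\|^2\le\frac{kB^2}{1-\tau}. \tag{6}
$$

Put $x=\|u\|^2$ and $y=\frac12\|S\|_F^2$, so that the second line of (4) equals $x+y$. Since $\|uu^\top-[uu^\top]\|_F\le x$, we have

$$
|\mathcal H(u,S)|\le\|T_2\|_F\,x+\|T_3\|_F\sqrt{2xy}+\tfrac12\|T_4\|_F\,y .
$$

By Cauchy–Schwarz,

$$
\mathcal H(u,S)^2\le\Theta_\tau\Big(\frac{x^2}{\tau}+\frac{4xy}{\tau^2}+\frac{3y^2}{2\tau^3}\Big). \tag{7}
$$

At $\tau=\frac34$ the bracket is at most $\frac{32}{9}(x+y)^2$, and $\Theta_\tau\le4kB^2$. Thus $|\mathcal H(u,S)|\le\frac{8\sqrt{2k}}{3}B\,(x+y)$. ∎

We record two further consequences.

1. If $(u,S)$ is supported in one block, it suffices to sum over $i$ in that block. The bound then holds with $k$ replaced by $1$.
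2. At $\tau=\frac12$, (6) gives $\|T_1\|^2+\frac12\|T_2\|_F^2\le2kB^2$. The gradient $\nabla_\omega F$ corresponds to the quadratic $T_1^\top z+\frac12z^\top[T_2]z$, whose variance is $\|T_1\|^2+\frac12\|[T_2]\|_F^2$. This proves both parts of (5).

### A.3 Proof of Theorem 3.2: Lower Bound

Replacing $f$ by $-f$ exchanges $L_+$ and $L_-$. It therefore suffices to prove $B(f)\le\sqrt2\beta$ for every finite $\beta>L_+(f)$.

**Step 1: A Riccati inequality.** Fix $(\mu,\Sigma)$ and an admissible $v$ with $|v|_\Sigma=1$. The function $y(t)=\partial_v^3F(\mu+tv,\Sigma)$ is smooth on $\mathbb R$. Taking $(u,S)=(sv,vv^\top)$ in (4) gives

$$
sy+\tfrac14y'\le\beta\big(s^2+\tfrac12\big)\qquad\text{for all }s\in\mathbb R .
$$

The choice $s=y/(2\beta)$ yields $\beta y'\le2\beta^2-y^2$.

Suppose $y(t_0)<-\sqrt2\beta$. Then $y$ decreases on $[t_0,\infty)$ and satisfies $y'\le-\delta y^2$ there for some $\delta>0$. So the negative function $1/y$ has derivative at least $\delta$ on a half-line, which is impossible. The function $-y(-t)$ satisfies the same differential inequality. Hence $|y|\le\sqrt2\beta$, that is,

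$$
|\partial_v^3F|\le\sqrt2\beta\,|v|_\Sigma^3\qquad\text{for all admissible }v. \tag{8}
$$

**Step 2: Mixed derivatives.** Let $u,v$ lie in different blocks, with $|u|_\Sigma=|v|_\Sigma=1$. The directions $(u\pm v,0)$ in (4) give $\pm2\partial_u\partial_vF\le2\beta$. By homogeneity,

$$
|\partial_u\partial_vF|\le\beta\,|u|_\Sigma|v|_\Sigma\qquad\text{for }u,v\text{ in different blocks}. \tag{9}
$$

We claim that there is a universal constant $C$ such that

$$
|\partial_u\partial_v\partial_wF|\le C\beta\,|u|_\Sigma|v|_\Sigma|w|_\Sigma\qquad\text{for all admissible }u,v,w. \tag{10}
$$

If the three vectors lie in one block, this follows from (8) by polarization. Otherwise we may assume that $u$ and $v$ lie in different blocks. Then $\partial_u\partial_vF(\cdot,\Sigma)$ is the convolution of $\mathcal N(0,\Sigma/2)$ with $\partial_u\partial_vF(\cdot,\Sigma/2)$, which is bounded by $2\beta|u|_\Sigma|v|_\Sigma$. The derivative of the Gaussian density along $w$ has $L^1$ norm at most $\sqrt2|w|_\Sigma$, and (10) follows.

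**Step 3: The conjugate part.** In this step and the next, constants in $O(\cdot)$ may depend on $d$ and $\beta$. They do not enter the final bound.

By (2) and (10), $\partial_t\nabla_\mu F(\mu,tI)=O(t^{-3/2})$ uniformly in $\mu$. So $\nabla_\mu F(\cdot,tI)$ converges uniformly as $t\to\infty$, at rate $O(t^{-1/2})$. Its second derivatives tend to zero uniformly by (10), so the limit is an affine map $\mu\mapsto a+M\mu$.

The matrix $M$ is the distributional limit of $\nabla_\mu^2F(\cdot,tI)$. It is therefore symmetric, and it is block-diagonal by (9). Put $Q(z)=a^\top z+\frac12z^\top Mz$ and $g=f-Q$. Then $G$ satisfies (8) and (10), and

$$
\sup_\mu\|\nabla_\mu G(\mu,tI)\|=O(t^{-1/2}). \tag{11}
$$

**Step 4: Inflating one direction.** Fix $(\mu,\Sigma)$ and an admissible $u$ with $|u|_\Sigma=1$. Let $\Sigma_t=\Sigma+tuu^\top$, so that $|u|_{\Sigma_t}^2=1/(1+t)$. By (2) and (8),

$$
|\partial_uG(\mu,\Sigma)-\partial_uG(\mu,\Sigma_t)|\le\frac{\sqrt2\beta}{2}\int_0^t(1+s)^{-3/2}\,ds\le\sqrt2\beta .
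$$

We claim that $\partial_uG(\mu,\Sigma_t)\to0$. The quantity $\partial_uG(\mu,\Sigma_t+tI)$ is an average of $\partial_uG(\cdot,tI)$, so it tends to zero by (11). By (2) and (10),

$$
|\partial_uG(\mu,\Sigma_t+tI)-\partial_uG(\mu,\Sigma_t)|\le\frac{dC\beta}{2\sqrt{1+t}}\int_0^t\frac{ds}{\lambda_{\min}(\Sigma)+s}\longrightarrow0 .
$$

This proves the claim. Hence $|\partial_uG(\mu,\Sigma)|\le\sqrt2\beta\,|u|_\Sigma$ for all admissible $u$.

Finally, take $\Sigma=uu^\top+\varepsilon I$. Then $|u|_\Sigma\le1$ and

$$
\partial_uG(z,\Sigma)=\mathbb E[X\,g(z+Xu+\sqrt\varepsilon\,Y)].
$$

Letting $\varepsilon\to0$ gives $\|g\|_B\le\sqrt2\beta$. ∎

The remaining assertions of Theorem 3.2 follow by combining the two bounds and using Lemma 3.1. Corollary 3.3 follows because $\ell$ is convex exactly when $L_-\le1$.

### A.4 Proof of Proposition 3.4

Taking $S=0$ in (4) gives $L_\pm\ge C_\pm$, and Theorem 3.2 gives $L_\pm\ge B/\sqrt2$.

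For the upper bound, whiten $q$ and split $(u,S)$ into its block components $(u_b,S_b)$. With $D_b=\partial_{u_b}+\frac12\Delta_{S_b}$, formula (4) becomes

$$
\mathcal H(u,S)=\sum_b\mathcal H(u_b,S_b)+\sum_{b\ne b'}D_bD_{b'}F(0,I).
$$

By the first consequence in A.2, the first sum is at most $4B(f)\,(\|u\|^2+\frac12\|S\|_F^2)$ in absolute value.

Let $\phi=F(\cdot,I/2)$ and $v=u+SY/\sqrt2$. Each block $v_b$ depends only on $Y_b$. Gaussian integration by parts in $Y_b$ and $Y_{b'}$ therefore gives

$$
\sum_{b\ne b'}D_bD_{b'}F(0,I)=\mathbb E\Big[v^\top\big(\nabla^2\phi-[\nabla^2\phi]\big)(Y/\sqrt2)\,v\Big].
$$

This lies between $-2C_-\mathbb E\|v\|^2$ and $2C_+\mathbb E\|v\|^2$. Since $\mathbb E\|v\|^2=\|u\|^2+\frac12\|S\|_F^2$, the upper bound follows.

For the example, choose one coordinate $z_b$ in each block and let

$$
f(z)=\sqrt k\,\cos\Big(k^{-1/2}\sum_b\sin z_b\Big).
$$

Along an admissible direction only one $z_b$ varies, so $f$ oscillates by at most $2$. Thus $Z(f)\le2$. At $\mathcal N(0,I)$ and for $b\neq b'$, independence and symmetry give $\partial_b\partial_{b'}F=-k^{-1/2}\theta_0^{k-2}\theta_1^2$, where

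$$
\theta_0=\mathbb E\cos\frac{\sin X}{\sqrt k}\ge1-\frac1{2k},\qquad
\theta_1=\mathbb E\Big[\cos X\,\cos\frac{\sin X}{\sqrt k}\Big]\ge e^{-1/2}-\frac14 .
$$

So $\theta_0^{k-2}\theta_1^2\ge1/16$. Taking $u=\sum_be_b$ and $S=0$ in (4) gives $L_-\ge(k-1)/(16\sqrt k)\ge\sqrt k/32$. ∎

### A.5 Proof of Proposition 3.5

First consider the locally integrable function $\log|t|$. By scaling, its seminorm (1) equals $\sup_x|\chi(x)|$, where

$$
\chi(x)=\int_x^{x+1}\log|t|\,dt-\int_{x-1}^x\log|t|\,dt .
$$

The function $\chi$ is odd and vanishes at infinity, and $\chi'(x)=\log|1-x^{-2}|$. So the supremum is $\chi(1/\sqrt2)=2\log(1+\sqrt2)$.

On a line with admissible direction, $\log\Pi$ is a constant plus at most $N$ terms $\log|t-w|$ with $w\in\mathbb C\setminus\mathbb R$. By Poisson's formula, each term is an average of translates of $\log|t|$ under a Cauchy distribution. This gives the upper bound.

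On a line where the degree is $N$, the function $t\mapsto\log\Pi(z+rtu)-N\log r$ converges in $L^1_{\rm loc}$ to $N\log|t|$ plus a constant as $r\to\infty$. This gives the lower bound. ∎

### A.6 Proof of Proposition 3.6

After whitening, the Lipschitz constant is at most $\sqrt D\,\mathrm{Lip}(f)$. The first inequality in (6) then gives $\Theta_\tau\le D\,\mathrm{Lip}(f)^2$. Let $\tau\uparrow1$ in (7), and use $x^2+4xy+\frac32y^2\le2(x+y)^2$.

For sharpness, take $f(z)=L_1|z_1+\dots+z_d|$, so that $\mathrm{Lip}(f)=\sqrt d\,L_1$. At $\mathcal N(0,DI)$ we have $\partial_i\partial_jF=L_1\sqrt{2/(\pi dD)}$. With $u=(1,\dots,1)$ and $S=0$, the ratio of the two lines of (4) is $\frac{d-1}{d\sqrt\pi}\sqrt{2dD}\,L_1$. ∎

## Appendix B: Missing Proofs in Section 4

Throughout this appendix, $c=1/\gamma-1$ and

$$
R(q',q)=F(\omega')-F(\omega)-\langle\nabla_\omega F(\omega),\omega'-\omega\rangle .
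$$

Since $\Omega$ is convex, $-L_-\mathrm{KL}(q'\|q)\le R(q',q)\le L_+\mathrm{KL}(q'\|q)$. Whenever $q_+$ is defined, the three-point identity for Bregman divergences gives, for all $q'\in\mathcal Q$,

$$
\ell(q')-\ell(q)=R(q',q)-c\,\mathrm{KL}(q'\|q)+\tfrac1\gamma\big(\mathrm{KL}(q'\|q_+)-\mathrm{KL}(q\|q_+)\big). \tag{12}
$$

In particular, $\ell(q_+)\le\ell(q)$ if and only if

$$
R(q_+,q)\le c\,\mathrm{KL}(q_+\|q)+\tfrac1\gamma\mathrm{KL}(q\|q_+). \tag{13}
$$

### B.1 Proof of Theorem 4.2

**Sufficiency.** Let $K=\sqrt k\,B(f)<\infty$ and $\gamma=1/(1+4K)$. Write $f=Q+g$, with $Q$ the conjugate part. Since $f$ grows at most linearly, $\nabla_\mu^2F(0,tI)\to0$ as $t\to\infty$. The same holds for $G$ by (5), so $Q$ is affine.

Now (5) gives $P_+\succeq(1-\gamma-2\gamma K)P+\gamma P_p\succ0$. Moreover $L_+\le4K=c$, so (13) holds and $\gamma$ is safe.

**Necessity.** Let $\gamma$ be feasible, and also safe in the Lipschitz case. We prove $B(f)\le14c$. Letting $P_p\to0$ in (3) gives

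$$
\partial_u^2F(\mu,\Sigma)\ge-c\,|u|_\Sigma^2\qquad\text{for all admissible }u. \tag{14}
$$

**Step 1: Linearity at large scales.** We show that there are $a\in\mathbb R^d$ and $r_j\to\infty$ such that

$$
f(r_jz)/r_j\to a^\top z\qquad\text{locally uniformly}. \tag{15}
$$

If $f(z)=o(\|z\|)$, this holds with $a=0$, and safety is not used.

Let $f$ be Lipschitz. By Arzelà–Ascoli, $f(r\,\cdot)/r$ converges locally uniformly to a Lipschitz function $\bar f$ with $\bar f(0)=0$, along some sequence $r=r_j\to\infty$. Let $\phi(m)=\mathbb E\bar f(m+Y)$. By dominated convergence, at the point $(rm,r^2I)$ we have

$$
F/r\to\phi(m),\qquad\nabla_\mu F\to\nabla\phi(m),\qquad r\nabla_\mu^2F\to\nabla^2\phi(m).
$$

Hence (14) gives $H:=[\nabla^2\phi(m)]\succeq0$.

Fix $m,v\in\mathbb R^d$ and $\varepsilon>0$. Take $q=\mathcal N(rm,r^2I)$ and $P_p=\varepsilon I/r$. By (3), we can choose $\mu_p$ so that $\mu_+=r(m+v)$. We also have $rP_+\to\gamma(\varepsilon I+H)$, and so $\Sigma_+=O(r)$. Explicitly,

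$$
R(q_+,q)=F(\mu_+,\Sigma_+)-F-r\,v^\top\nabla_\mu F-\tfrac12\operatorname{tr}\big([\nabla_\mu^2F]\,(r^2vv^\top+\Sigma_+-r^2I)\big),
$$

where omitted arguments are $(rm,r^2I)$. Therefore

$$
\begin{aligned}
R(q_+,q)/r&\to\bar f(m+v)-\phi(m)-v^\top\nabla\phi(m)-\tfrac12v^\top Hv+\tfrac12\operatorname{tr}H,\\
\mathrm{KL}(q\|q_+)/(\gamma r)&\to\tfrac12v^\top(\varepsilon I+H)v+\tfrac12\operatorname{tr}(\varepsilon I+H),
\end{aligned}
$$

while $\mathrm{KL}(q_+\|q)=O(\log r)$. Insert these limits into (13) and let $\varepsilon\to0$:

$$
\bar f(m+v)\le\phi(m)+v^\top\nabla\phi(m)+v^\top[\nabla^2\phi(m)]\,v. \tag{16}
$$

Fix $z$ and an admissible $u$. The function $\psi(t)=\phi(z+tu)$ is convex and Lipschitz, with limiting slopes $s_-\le s_+$ at $-\infty$ and $+\infty$. Apply (16) with $m=z+tu$ and $v=-2tu$. Since $\bar f-\phi$ is bounded,

$$
\psi(-t)\le\psi(t)-2t\psi'(t)+4t^2\psi''(t)+O(1).
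$$

As $\psi''$ is nonnegative and integrable, $t\psi''(t)\to0$ along some sequence $t\to\infty$. Dividing by $t$ along this sequence gives $-s_-\le-s_+$. Hence $\psi$ is affine.

In particular, $\phi$ is affine in each coordinate, so it is a polynomial. Being Lipschitz, it is affine. Gaussian convolution is injective on tempered distributions, so $\bar f$ is affine too. This proves (15).

**Step 2: From a lower bound to an upper bound.** Put $g(z)=f(z)-a^\top z$. Fix $z$ and an admissible $u$, and define

$$
W(x,t)=\mathbb E\,g\big(z+(x+\sqrt t\,X)u\big),\qquad w=\partial_x^2W .
$$

Apply (14) with $\Sigma=tuu^\top+\varepsilon I$ and let $\varepsilon\to0$. This gives $w(x,t)\ge-c/t$.

The quantities $\partial_xW$ and $\sqrt t\,w$ are the expectations of $t^{-1/2}g(z+(x+\sqrt tX)u)$ multiplied by $X$ and by $X^2-1$, respectively. Put $t_j=r_j^2$. By (15), the linear growth of $g$ and dominated convergence,

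$$
\partial_xW(x,t_j)\to0,\qquad\sqrt{t_j}\,w(x,t_j)\to0. \tag{17}
$$

For $0<s<t$, the semigroup property gives

$$
\sqrt{2\pi(t-s)}\,\Big(w(x,t)+\frac cs\Big)=\int e^{-\frac{(x-y)^2}{2(t-s)}}\Big(w(y,s)+\frac cs\Big)\,dy .
$$

The integrand is nonnegative, so the right side is nondecreasing in $t$. Differentiating in $t$ at fixed $s$ yields the Li–Yau inequality

$$
\partial_tw(x,t)+\frac{w(x,t)+c/s}{2(t-s)}\ge0\qquad\text{for all }0<s<t .
$$

For each $t\ge1$, choose $s=\frac12t^{3/4}$. The function $J(t)=(2t^{1/4}-1)^2$ satisfies $J'/J=1/(2(t-s))$. Therefore

$$
\partial_t(Jw)\ge-\frac{cJ'}{s}=-c\,\big(4t^{-5/4}-2t^{-3/2}\big).
$$

The right side has integral $-12c$ over $[1,\infty)$. Also $J(1)=1$, and $J(t_j)\,w(x,t_j)\to0$ by (17). Hence $w(x,1)\le12c$. This holds for every admissible $u$, so rescaling $u$ gives

$$
-c/t\le w(x,t)\le12c/t\qquad\text{for all }x\in\mathbb R,\ t>0 .
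$$

**Step 3: Conclusion.** We have

$$
\partial_xw(x,t)=\sqrt{3/t}\ \mathbb E\big[X\,w(x+\sqrt{t/3}\,X,\ 2t/3)\big].
$$

The function $w(\cdot,2t/3)$ takes values in an interval of half-length $39c/(4t)$. Subtracting the midpoint of that interval gives

$$
|\partial_xw(x,t)|\le\tfrac{39}{4}\sqrt{6/\pi}\ c\,t^{-3/2}\le14c\,t^{-3/2}.
$$

Finally, $\partial_t\partial_xW=\frac12\partial_xw$. Together with (17), this yields

$$
|\mathbb E[X\,g(z+Xu)]|=|\partial_xW(0,1)|\le7c\int_1^\infty t^{-3/2}\,dt=14c .
$$

Thus $B(f)\le14(1/\gamma-1)$, which is the claimed upper bound. ∎

*Remark.* For fixed $q$ and $P_p$, varying $\mu_p$ moves $\mu_+$ over all of $\mathbb R^d$ and leaves $\Sigma_+$ unchanged. So for any $f$ with a safe step size, (13) bounds $F(\cdot,\Sigma_+)$ above by a quadratic. This rules out Poisson regression with any nonzero feature.

### B.2 Proof of Theorem 4.3

Whiten the current iterate to $q=\mathcal N(0,I)$. Let $q_+$ be the exact step and $\hat q=\mathcal N(\hat\mu,\hat P^{-1})$ the stochastic step.

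A gradient corresponding to $a^\top z+\frac12z^\top Mz$ has squared Fisher norm $\|a\|^2+\frac12\|M\|_F^2$. The exact and the clipped gradient of $F$ both have norm at most $\sqrt2K$, so their matrix parts have operator norm at most $2K$. Hence

$$
P_+,\ \hat P\succeq(1-\gamma-2\gamma K)I\succeq\tfrac12I,
$$

and both steps are well defined.

Let $\zeta$ be the error of the clipped gradient, with coefficients $(a,M)$. Then $\|\zeta\|_q^2\le8K^2$, and the conditional mean of $\|\zeta\|_q^2$ is at most $V^2$. The two steps are related by

$$
\hat P=P_++\gamma M,\qquad P_+(\hat\mu-\mu_+)=-\gamma(a+M\hat\mu).
$$

The contribution of the means to $\mathrm{KL}(\hat q\|q_+)$ is

$$
\tfrac12(\hat\mu-\mu_+)^\top P_+(\hat\mu-\mu_+)\le\gamma^2\|a+M\hat\mu\|^2\le\gamma^2\|\zeta\|_q^2\,(1+2\|\hat\mu\|^2).
$$

The contribution of the covariances is at most its symmetrization,

$$
\tfrac12\operatorname{tr}\big((\hat P-P_+)(P_+^{-1}-\hat P^{-1})\big)=\tfrac{\gamma^2}{2}\operatorname{tr}(MP_+^{-1}M\hat P^{-1})\le4\gamma^2\|\zeta\|_q^2 .
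$$

Since $\|\hat\mu\|^2\le2\,\mathrm{KL}(\hat q\|q)$ and $32\gamma K^2\le4K$, we obtain

$$
\tfrac1\gamma\mathrm{KL}(\hat q\|q_+)\le5\gamma\|\zeta\|_q^2+4K\,\mathrm{KL}(\hat q\|q).
$$

Now use (12) with $q'=\hat q$. We have $L_+\le4K$ and $c=1+8K$, so the total coefficient of $\mathrm{KL}(\hat q\|q)$ is negative. Therefore

$$
\ell(\hat q)\le\ell(q)-\tfrac\gamma2\,\mathcal E_{1/\gamma}(\omega)+5\gamma\|\zeta\|_q^2 .
$$

Taking expectations and summing over $t$ proves the theorem. ∎

### B.3 Proof of Corollary 4.4

By Corollary 3.3, (5) holds with $K=\sqrt2$, and $L_+\le16/3=c$. Since $1-\gamma-2\sqrt2\gamma>0$, every step is well defined.

Apply (12) first to $q_+$, and then to an arbitrary $q'$ using $L_-\le1$:

$$
\begin{aligned}
\ell(q_+)-\ell(q)&\le-\tfrac1\gamma\mathrm{KL}(q\|q_+),\\
\ell(q')-\ell(q)&\ge\tfrac1\gamma\big(\mathrm{KL}(q'\|q_+)-\mathrm{KL}(q\|q_+)-\mathrm{KL}(q'\|q)\big).
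\end{aligned}
$$

Subtracting gives $\ell(q_+)-\ell(q')\le\frac1\gamma\big(\mathrm{KL}(q'\|q)-\mathrm{KL}(q'\|q_+)\big)$. As in [BBT17, LFN18], the claim follows by telescoping, because $\ell(q_t)$ is nonincreasing. ∎
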